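# Polynomial Extinction of Endemic Epidemics When Strategic Agents Keep Their Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Xu's model of SIS epidemics with strategic link formation, the equilibrium epidemic never dies out in a continuum of strongly mixing agents. Among $N$ agents, such persistence usually means survival for a time exponential in $N$. We show that this fails once healthy agents may keep their links. Suppose that each agent opens $k\ge2$ random directed links when cured and holds them until it is next infected. Then the expected extinction time is polynomial in $N$ for every infection rate $\beta$ and curing rate $\delta$. If $(k-1)\beta>\delta$ and a positive fraction of agents starts infected, the extinction time is of order $N^{k^2-1}$ in probability, and the total number of infections has an explicit exponential limit law. In that regime, no anonymous rule that maintains $k$ links and replaces them at bounded frequency has a smaller exponent, while each of the first $k-1$ immunized agents lowers the exponent by $k-1$. Under explicit conditions on the rates and the utility, holding $k$ links is an endemic stationary conjectural equilibrium of the continuum game.

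## I. Introduction

Every SIS epidemic in a finite population ends eventually. The practical meaning of an endemic state therefore lies in how long it lasts. In well-mixed populations and on random regular networks, a supercritical epidemic lasts for a time exponential in the population size [2]–[4]. This is the usual reason to trust an endemic prediction from an infinite model.

Xu [1] introduced a model in which anonymous agents choose how many directed links to form. A link benefits and endangers only its owner, and an infected agent has no links until it is cured. The central conclusion of [1] is that the equilibrium is endemic whenever the myopically optimal number of links exceeds $\delta/\beta$. The analysis assumes strong mixing: at each instant, a link reaches an infected agent with probability equal to the prevalence. Finite populations are left open.

This paper asks how far that conclusion can be strengthened. We retain anonymity, private health and the loss of links upon infection, but let a healthy agent keep a link. This option is attractive, because a partner who has not transmitted is likely to be healthy. It leaves an endemic state in the continuum, yet changes the finite system completely. Sooner or later, $k+1$ healthy agents happen to link only to one another. They are never infected again, and other agents gradually attach to them.

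For fixed $k\ge2$, our results are as follows.

- If agents hold $k$ links until infected, the expected extinction time is $O(N^{k^2})$ for all $\beta,\delta>0$ (Theorem 1).
- Suppose that $(k-1)\beta>\delta$ and a positive fraction starts infected. Then every anonymous rule that maintains $k$ links, with a fixed minimum time before a link is replaced, lets the epidemic survive for time $N^{k^2-1-o(1)}$ (Theorem 2).
- Under the same conditions, holding gives an extinction time of order $N^{k^2-1}$ in probability. The number of infections, divided by $(\beta/\delta)^kN^{k^2}/(k!)^{k-1}$, converges in law to a standard exponential variable. With $m\le k-1$ immunized agents, the time exponent becomes $(k-1)(k+1-m)$ (Theorem 3).
- If $(k-1)\beta>\delta$ and the utility satisfies two explicit inequalities, holding $k$ links is an endemic stationary conjectural equilibrium (Theorem 4).

The equilibrium statement concerns the continuum game. The finite-population theorems describe the exact stochastic process when $N$ agents follow the stated rules. We do not claim that holding is an exact Nash equilibrium of the $N$-player game.

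Section II reviews earlier work and Section III gives the model. Section IV proves the finite-population results, Section V constructs the equilibrium, and Section VI concludes.

## II. Related Work

With strong mixing and $k$ links per agent, the finite version of [1] is the stochastic logistic epidemic. Its extinction time from positive prevalence is exponential in $N$ when $k\beta>\delta$ [2]. The supercritical contact process on random regular graphs also survives for an exponential time [3], [4].

Networks that react to infection have been studied extensively since Gross, D'Lima and Blasius [5]. Ogura and Preciado [6] give sufficient conditions for fast extinction. Hindes, Schwartz and Shaw [7] use large-deviation approximations to show that rewiring shortens extinction times.

Two rigorous works are closest to ours. Chatterjee, Sivakoff and Wascher [8] prove polynomial survival on a star when vertices avoid neighbors known to be infected. Their exponent depends on the rates. Fernley, Mörters and Ortgiese [9] establish a phase transition for the initial outbreak on a random graph that rewires near infection. In their Remark 2.6 they suggest that the extinction time in their model might be polynomial, and explain that their local methods do not reach this question. Our rewiring rule is different and uses no information about other agents' health. For this rule we find the order of the extinction time throughout the regime $(k-1)\beta>\delta$. We know of no earlier result of this precision for an adaptively rewired sparse network.

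Several ingredients have precedents. Blume et al. [10] show how small closed groups limit contagious risk in a static formation game. Skyrms and Pemantle [11] show that reinforcement can trap agents in small groups. Holding is a form of Robbins's rule of staying with an option until it fails [12]. We also use birth-and-death scale functions, spectral representations for reversible chains [13], and filtering of point processes [14]. The main new step is a minimum principle for the conditional probability that a link points to an infected agent, applied to links of different ages simultaneously.

## III. Model

### A. Setting

There are $N$ agents. A set $M$ of $m$ agents is immunized and never infected. The others are called *ordinary*. Let $X_j(t)=1$ if agent $j$ is infected at time $t$, and $X_j(t)=0$ otherwise. Write $I(t)=\sum_jX_j(t)$ and $\theta(t)=I(t)/N$.

**Healthy agent.** A healthy agent can open and close directed links. The target of a new link is uniform among all agents other than the owner and its other current targets. The owner observes neither the identity nor the health of a target.

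**Infected agent.** An infected agent loses its outgoing links, while links pointing to it remain. It is cured at rate $\delta>0$.

**Infection.** A healthy ordinary agent is infected at rate $\beta>0$ per link to an infected target.

A *spell* is a maximal period during which an ordinary agent is healthy. At time $0$, a deterministic set of ordinary agents is infected and every other ordinary agent starts a spell. Let $\tau$ be the extinction time and $Z(t)$ the number of cures by time $t$. Then $Z=Z(\tau)$ counts all infections, including the initial ones.

### B. Strategy and long-term utility

An agent observes nothing during a spell except that the spell continues. A strategy therefore selects, at the start of each spell, a locally finite timetable for opening and closing links. The selection may depend on the agent's own past health and on private randomization.

Fix $\Delta>0$. A *$k$-rule* is a strategy that maintains exactly $k$ links throughout each spell and never replaces a link younger than $\Delta$. The *holding rule* is the $k$-rule that never replaces a link. Strong mixing corresponds to infinitely fast replacement.

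As in [1], a healthy agent with $a$ links receives utility at rate $u(a)$, where $u$ is concave, bounded above, and $u(0)=0$. We take $a$ to be an integer. Infected agents receive nothing, and utility is discounted at rate $\rho>0$.

### C. Solution concept

In the continuum, an agent conjectures that its targets' health paths are independent copies of a stationary process $X$. The probability that a link has not transmitted by age $t$, and the corresponding hazard rate, are
$$
g(t)=\mathbb E\exp\Big(-\beta\int_0^tX(x)\,dx\Big),\qquad h(t)=-\frac{g'(t)}{g(t)}.
$$
With $\theta=\mathbb EX(0)$, Jensen's inequality gives $g(t)\ge e^{-\beta\theta t}$. So keeping a link is always at least as safe as strong mixing.

**Definition 1.** A strategy and a stationary process $X$ form a *stationary conjectural equilibrium* if:

1. the strategy maximizes long-term utility under the conjecture $X$;
2. the stationary health process of an agent using that strategy against $X$ has the law of $X$.

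The equilibrium is *endemic* if $\theta>0$.

The definition in [1] also requires convergence from arbitrary initial prevalence. We require only stationarity. The results of Section IV do not assume a stationary start.

## IV. Epidemics Under a Fixed Rule

Throughout this section, $k\ge2$ and $0\le m\le k-1$. All parameters are fixed as $N\to\infty$, and "whp" means with probability tending to one. Set
$$
s=k+1-m,\qquad \alpha=(k-1)s,\qquad \upsilon=\frac\beta\delta,\qquad q=\binom{N-1}{k}^{-1},
$$
$$
z_N=\frac{((s-1)!)^2\,\upsilon^{s-1}}{(k!)^s}\,N^{\alpha+1}.
$$
Note that $s\ge2$ and $k\le\alpha\le k^2-1$.

### A. Extinction at every spreading rate

Let $S$ be a set of $s$ ordinary agents. An agent $i\in S$ is *committed to $S$* if it is healthy and its target set is $(S\cup M)\setminus\{i\}$. An agent is committed to at most one set. We call $S$ a *core* if all its members are committed to it. Under the holding rule a core is permanent. Let $\tau_c$ be the first time a core exists, and put $T=\min(\tau_c,\tau)$.

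**Theorem 1.** *Under the holding rule, for all $\beta,\delta>0$ and uniformly over initial configurations,*
$$
\delta\,\mathbb E\tau\le\mathbb EZ\le(1+o(1))z_N .
$$

*Proof.* The process is a finite Markov chain that can reach extinction from every state, so $\tau$ and $Z$ have finite moments. The first inequality holds because cures occur at rate at least $\delta$ before $\tau$.

*Before a core forms.* We may assume that there is no initial core, since otherwise $T=0$. Let $n_S$ count the agents committed to $S$, and let $y_S$ count the infected members of $S$. Then
$$
n_S\to n_S+1\ \text{ at rate }\delta q\,y_S,\qquad n_S\to n_S-1\ \text{ at rate }\beta n_S\,y_S .
$$
The rest of the network enters only through the common factor $y_S$. Define
$$
V(0)=0,\qquad V(n+1)-V(n)=n!\,(\upsilon/q)^n\quad(0\le n<s).
$$
The drift of $V(n_S)$ is $\delta q\,y_S$ when $n_S=0$, and zero otherwise.

Put
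$$
\Phi(t)=\sum_S\frac{V(n_S(t))}{V(s)},\qquad \bar z=\frac{V(s)}{q\binom{N-m-1}{s-1}}\sim z_N .
$$
Since $\sum_Sy_S=I\binom{N-m-1}{s-1}$, the process $\Phi-A$ is a martingale, where $A=A_0-R$ is nondecreasing and
$$
A_0(t)=\frac{\delta}{\bar z}\int_0^tI\,dx,\qquad R(t)=\frac{\delta q}{V(s)}\int_0^t\sum_{S:\,n_S\ge1}y_S\,dx. \tag{1}
$$

At most $N$ sets have $n_S\ge1$. Hence the sets that are not cores contribute at most
$$
\varepsilon_N=N\,V(s-1)/V(s)=O(Nq)=o(1)
$$
to $\Phi$. A single transition creates at most one core. Therefore
$$
0\le\Phi(t)\le\varepsilon_N\ \text{ for }t<\tau_c,\qquad 1\le\Phi(\tau_c)\le1+\varepsilon_N\ \text{ if }\tau_c<\infty. \tag{2}
$$
Optional stopping gives $\mathbb EA(T)\le1+\varepsilon_N$.

Committed agents are infected at total rate $\beta\sum_Sn_Sy_S$, and at most $N+Z(T)$ infections occur by time $T$. Thus
$$
\mathbb ER(T)\le\frac{N+\mathbb EZ(T)}{\upsilon\,\bar z\binom{N-m-1}{s-1}} .
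$$
Also $\mathbb EA_0(T)=\mathbb EZ(T)/\bar z$. As $s\ge2$, it follows that
$$
\mathbb EZ(T)\le(1+o(1))\bar z,\qquad \mathbb ER(T)=o(1). \tag{3}
$$

*After a core forms.* Call its members and the agents of $M$ *safe*. Declare a further agent safe when, upon being cured, it draws only safe targets. Safe agents are never infected again. While there are $n$ safe agents, each cure adds another with probability $q\binom nk$. Consequently
$$
\delta\,\mathbb E(\tau-T)\le\mathbb E(Z-Z(T))\le\sum_{n\ge k+1}\frac1{q\binom nk}=\frac1{(k-1)q}=O(N^k). \tag{4}
$$
This is $o(z_N)$, so (3) completes the proof. ∎

Theorem 1 rules out exponential survival however contagious the virus is. The spreading rate affects only the constant in the bound.

### B. A lower bound for all $k$-rules

Now let each agent use any $k$-rule. We assume
$$
(k-1)\beta>\delta,\qquad\theta(0)\ge\theta^0>0,\qquad 0<p<\min\Big\{\theta^0,\ 1-\frac{\delta}{(k-1)\beta}\Big\}. \tag{5}
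$$

The difficulty is selection: the links present at a given time are those that have failed to transmit. We handle this by conditioning on health alone. Let $\mathcal H_t$ be generated by all health paths up to time $t$ and by the randomization used for timetables. It determines when links were opened and closed, but not their targets. For $r\le t$, define
$$
w_j(r,t)=e^{-\beta\int_r^tX_j\,dx},\qquad W(r,t)=\sum_jw_j(r,t),\qquad \pi(r,t)=\frac{\sum_jw_j(r,t)X_j(t)}{W(r,t)} .
$$
Then $W(r,r)=N$, $\pi(r,r)=\theta(r)$, and $\partial_t\log W=-\beta\pi$.

**Lemma 1.** *Suppose that agent $i$ has opened $n$ links in its current spell. Consider a current link opened at time $r$. Given $\mathcal H_t$ and the targets of the other $n-1$ links, its target has law proportional to $w_j(r,t)$ on the complement of a set of at most $n$ agents.*

*Consequently, if the current links were opened at $r_1,\dots,r_k$, the $\mathcal H$-intensity $\lambda_i$ of the infection of $i$ satisfies*
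$$
k\beta\ge\lambda_i(t)\ge\beta\sum_{l=1}^k\Big(\pi(r_l,t)-\frac{n}{W(r_l,t)}\Big). \tag{6}
$$

*Proof.* Given the timetable, the number of choices at each draw does not depend on the earlier targets. The prior is therefore uniform over assignments that avoid $i$ and give distinct targets to links that overlap in time.

In the likelihood of the health paths, these targets enter only through the infection rate of $i$ during its current spell. No infection of $i$ has occurred in that spell. A link with target $j$, opened at $r$ and scheduled to close at $e$, thus contributes exactly the factor $w_j(r,\min(e,t))$. Bayes' formula gives the first assertion.

Since every weight is at most one, the target is infected with conditional probability at least $\pi-n/W$. The intensity in the smaller filtration is the conditional expectation of the true intensity [14]. This gives (6). ∎

Fix
$$
b=p/4,\qquad K=\lceil k^2/b\rceil,\qquad \ell=\lceil\log^2N\rceil,\qquad D=\ell^{4K+1}+2 .
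$$
A *window* is an interval $[a,a+D+1]$ with $a$ an integer in $[0,N^{k^2}]$. Each agent's cures are dominated by a Poisson process of rate $\delta$. Hence, whp, no agent is cured more than $\ell$ times in any unit interval of any window. By the minimum lifetime $\Delta$, it follows that whp
$$
\text{each agent starts }N^{o(1)}\text{ spells and opens }N^{o(1)}\text{ links in each window.} \tag{7}
$$
Here $N^{o(1)}$ is a deterministic bound. The expected total number of spells and links up to time $N^{k^2}$ is polynomial in $N$.

A *trap* at time $t$ is a nonempty set $B$ of at most $K$ healthy ordinary agents whose current links all point into $B\cup M$ and were opened in $[t-D,t]$. Since targets are distinct, every trap has at least $s$ members.

**Lemma 2.** *Let $n_0\ge s$ and $1\le t_N\le N^{k^2}$. The probability that a trap with at least $n_0$ members appears by time $t_N$ is at most $t_NN^{-(k-1)n_0+o(1)}+o(1)$.*

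*Proof.* Fix a window and a set $B$ of size $n\le K$. Each draw by a member of $B$ lands in $B\cup M$ with conditional probability at most $(K+m)/(N-k)$. On (7), a trap requires $kn$ such successes among the first $N^{o(1)}$ draws in the window. This has probability at most $N^{-kn+o(1)}$. Sum over at most $N^n$ sets, at most $t_N+1$ windows, and $n_0\le n\le K$. ∎

The next proposition shows that the prevalence does not collapse before a trap appears.

**Proposition 1.** *Assume (5). Whp, $\theta(t)>p$ for every $t\le N^{k^2}$ up to and including the first time a trap exists.*

*Proof.* Let
$$
f(x)=\beta(kp-x)(1-x)-\delta x .
$$
By (5), $f(p)=p[(k-1)\beta(1-p)-\delta]>0$. Choose $\eta,\gamma>0$ such that $p+2\eta\le\theta^0$ and $f\ge2\gamma$ on $[p,p+2\eta]$.

A spell is *regular* until one of its current links first has $W(r,t)=N^b$. It is *lucky* once the integral of $\lambda_i$ over the spell reaches $(1+b)\log N$. Define three $\mathcal H$-stopping times:

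- $\sigma_1$ is the first time that $\theta\le p+\eta$, or that a current link of a regular spell has $\pi\le p$;
- $\sigma_2$ is the first time that more than $K$ running spells are lucky;
- $\sigma_3$ is the first time that a spell has lasted for time $D$.

Let $\sigma$ be their minimum. It suffices to show that, whp, $\sigma\le N^{k^2}$ implies that a trap exists before $\sigma$.

*Step 1: before $\sigma$, every spell that is not lucky is regular and has lasted less than $\ell$.*

Before $\sigma$, a spell has opened at most $k(1+D/\Delta)=N^{o(1)}$ links. While it is regular, (6) gives
$$
\lambda_i(t)\ge(1-o(1))\,\beta\sum_{l=1}^k\pi(r_l,t)\ge(1-o(1))\,k\beta p. \tag{8}
$$
So a spell that stays regular for time $\ell$ is lucky.

Suppose instead that it stops being regular at time $t$ through a link opened at $r$. Then $\beta\int_r^t\pi(r,x)\,dx=(1-b)\log N$. At each $x\in[r,t)$, the spell has another link, whose value of $\pi$ exceeds $p\ge p\,\pi(r,x)$. By (8),
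$$
\int_r^t\lambda_i\,dx\ge(1-o(1))(1+p)(1-b)\log N\ge(1+b)\log N .
$$
This spell is lucky too.

*Step 2: whp, we do not have $\sigma=\sigma_1\le N^{k^2}$.*

Fix a link opened at $r<\sigma$ in a regular spell. Stop $\pi(r,\cdot)$ at $\sigma$, when the link closes, or when the spell stops being regular, whichever comes first. Until then its $\mathcal H$-drift is
$$
\frac1W\sum_{j\text{ healthy}}w_j\lambda_j-\delta\pi-\beta\pi(1-\pi),
$$
where $\lambda_j=0$ for $j\in M$. By Step 1, all but $K+m$ healthy agents satisfy (8). The exceptions carry at most a fraction $(K+m)N^{-b}$ of the weight. The drift is therefore at least $f(\pi)-o(1)$. The same calculation with unit weights, and without the last term, shows that $\theta$ has drift at least $f(\theta)-o(1)$ before $\sigma$.

Let $\xi$ denote either stopped process, and put $C=(k+1)\beta+\delta$. Its jumps are at most $N^{-b}$ in size, and its drift is at most $C$ in absolute value. Its predictable quadratic variation grows at rate at most $CN^{-b}$, because $\sum_jw_j^2/W^2\le1/W$.

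Take the barrier $x_0=p$ for $\pi$, and $x_0=p+\eta$ for $\theta$. In both cases $\xi$ starts at or above $x_0+\eta$, and its drift is at least $\gamma$ on $[x_0,x_0+\eta]$. Set
$$
c=\min(1,\gamma/C),\qquad \Psi=\exp\big(-cN^b(\xi-x_0)\big).
$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, the drift of $\Psi$ is at most
$$
cN^b\,\Psi\,\big(cC-\text{drift of }\xi\big).
$$
This is nonpositive on $[x_0,x_0+\eta]$, and at most $2CN^be^{-c\eta N^b}$ above that interval. At or below the barrier, $\Psi\ge1$. By optional stopping, $\xi$ reaches the barrier by time $N^{k^2}$ with probability at most
$$
(1+2CN^{b+k^2})\,e^{-c\eta N^b}.
$$
This bound holds conditionally at the opening of each link, and the expected number of links is polynomial. A union bound finishes the step. A link opened exactly at $\sigma$ has $\pi=\theta(\sigma)$, so it is covered by the bound for $\theta$.

*Step 3: whp, we do not have $\sigma=\sigma_2\le N^{k^2}$.*

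Fix a window. Index spells by their owner and by their order among that owner's spells starting at or after the window's left endpoint.

For one such spell, let $\Lambda(t)$ be its accumulated intensity. The process
$$
e^{\Lambda(t)}\mathbf 1\{\text{the spell has not ended by }t\},
$$
stopped when the spell becomes lucky, is a bounded martingale with initial value one. These martingales have finite variation and no common jumps, so their products are martingales. Hence any $K+1$ specified spells all become lucky with probability at most $N^{-(1+b)(K+1)}$.

On (7), each window has $N^{1+o(1)}$ candidate spells. The probability that some window contains the starts of $K+1$ spells that become lucky is thus at most
$$
N^{k^2-b(K+1)+o(1)}+o(1)=o(1).
$$
If $\sigma\le N^{k^2}$, all spells running at $\sigma$ started in a single window, because $\sigma\le\sigma_3$. This proves the step.

*Step 4: whp, $\sigma=\sigma_3\le N^{k^2}$ implies a trap before $\sigma$.*

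Here we use the full filtration, which includes the targets. The following two statements hold whp up to time $N^{k^2}$.

(a) No spell opens more than $\ell$ links before $\sigma$.

(b) For each link, there are at most $\ell$ integers $n$ such that the link exists throughout $[n,n+2]$ and its target is infected at some time in $[n,n+1]$.

To see this, put $c_x=\beta(1-e^{-(\beta+\delta)x})/(\beta+\delta)$. This is the probability that a transmission clock rings within time $x$ and before an infected target is cured.

For (a), regard a spell's links as occupying $k$ slots. A link opened before $\sigma$ reaches an infected agent with conditional probability at least $p/2$. It is therefore the last link in its slot with conditional probability at least $pc_\Delta/2$.

For (b), wait until the first time in $[n,n+1]$ at which the target is infected. The link then survives to $n+2$ with conditional probability at most $1-c_1$. Apply this to even and odd $n$ separately.

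Both counts have geometric tails. Since $\ell\ge\log^2N$, a union bound gives (a) and (b).

Now let $i$ be an agent whose spell reaches length $D$ at $\sigma$. Put $B_1=\{i\}$, and choose $J_1\subset(\sigma-D,\sigma)$ with integer endpoints and length $\ell^{4K+1}$. Suppose inductively that $n\le|B_n|\le K$ and that the members of $B_n$ are healthy throughout an interval $J_n$ of length $\ell^{4(K-n)+5}$.

Split $J_n$ into $\ell^2$ equal blocks. By (a), at most $2K\ell$ blocks contain an opening by a member of $B_n$. Choose a block with no such opening, and split it again into $\ell^2$ equal blocks. The at most $kK$ links of $B_n$ are fixed there. By (b), at most $kK\ell+1$ of the smaller blocks contain a time at which one of their targets is infected. Let $J_{n+1}$ be another of the smaller blocks. Let $B_{n+1}$ consist of $B_n$ and its ordinary targets on that block.

All members of $B_{n+1}$ are healthy throughout $J_{n+1}$, which has length at least $\ell$. By Step 1, their spells are lucky at its right endpoint. That endpoint precedes $\sigma_2$, so $|B_{n+1}|\le K$.

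The sets therefore stop growing: $B_{n+1}=B_n$ for some $n\le K$. All links of this set point into $B_n\cup M$. They are younger than $D$, because $J_{n+1}$ precedes $\sigma_3$. Thus $B_n$ is a trap. ∎

**Theorem 2.** *Assume (5), and let every ordinary agent use a $k$-rule. For each $\epsilon\in(0,1)$, whp $\theta(t)>p$ for all $t\le N^{\alpha-\epsilon}$.*

*Proof.* By Lemma 2 with $n_0=s$, whp no trap appears by that time. Apply Proposition 1. ∎

The drift in Step 2 explains the factor $k-1$ in (5). A target is exposed through its own $k$ links. Conditioning on its failure to transmit subtracts $\beta\pi(1-\pi)$, which at the barrier cancels exactly one of them.

### C. The limit law and the effect of protection

For the holding rule, the two arguments combine to give sharp asymptotics.

**Theorem 3.** *Suppose that $(k-1)\beta>\delta$, that $\theta(0)\ge\theta^0>0$, and that all ordinary agents use the holding rule. Then*
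$$
Z/z_N\ \Longrightarrow\ \mathrm{Exp}(1).
$$
*Moreover, for every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all large $N$,*
$$
\mathbb P\big(C_\epsilon^{-1}N^{\alpha}\le\tau\le C_\epsilon N^{\alpha}\big)\ge1-\epsilon,\qquad \alpha=(k-1)(k+1-m).
$$

*Proof.* An initial core has probability at most $N^sq^s=o(1)$. We condition on its absence and choose $p$ as in (5).

By Lemma 2, whp no trap with more than $s$ members appears by time $N^{\alpha+1/2}$. A trap with exactly $s$ members is a core. So Proposition 1 gives, whp,
$$
\theta(t)>p\quad\text{for all }t\le\min(\tau_c,N^{\alpha+1/2}).
$$
On this event, (1) gives $A_0(T)\ge\delta pN\min(\tau_c,N^{\alpha+1/2})/\bar z$. By (3), $\mathbb EA_0(T)=O(1)$, while $\bar z$ has order $N^{\alpha+1}$. Markov's inequality shows that $\tau_c<N^{\alpha+1/2}$ whp. Hence, whp,
$$
T=\tau_c,\qquad \frac{\bar z}{\delta N}A_0(T)\le T\le\frac{\bar z}{\delta pN}A_0(T). \tag{9}
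$$

For $\omega>0$, the product rule gives
$$
d\big[e^{-\omega A}(1+\omega\Phi)\big]=\omega e^{-\omega A}\,d(\Phi-A)-\omega^2e^{-\omega A}\Phi\,dA .
$$
The first term on the right is a martingale increment. By (2), the integral of the second over $[0,T]$ is at most $\omega\varepsilon_N$ in absolute value. Thus
$$
\mathbb E\big[e^{-\omega A(T)}(1+\omega\Phi(T))\big]\to1 .
$$
By (2) and (9), $\Phi(T)$ is bounded and tends to one in probability. Therefore $\mathbb Ee^{-\omega A(T)}\to1/(1+\omega)$, which means that $A(T)\Rightarrow\mathrm{Exp}(1)$. By (3), $A_0(T)$ has the same limit.

The martingale $Z(t)-\bar zA_0(t)$ has variance $\mathbb EZ(T)=O(\bar z)$ at time $T$. Hence $Z(T)/\bar z-A_0(T)\to0$ in probability. Together with (4), this proves the limit law for $Z$.

Finally, (9) gives the stated two-sided bound for $T$. By (4), $\mathbb E(\tau-T)=O(N^k)=O(N^\alpha)$, so the bound also holds for $\tau$. ∎

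Theorems 2 and 3 show that holding attains the smallest extinction exponent among all $k$-rules. They also show that a few immunized agents matter. Each of the first $k-1$ divides the extinction time by a factor of order $N^{k-1}$. For $k=3$, the orders are $N^8$, $N^6$ and $N^4$ with zero, one and two immunized agents. A model that records only the immunized fraction cannot see this effect.

The condition on the rates cannot be relaxed, except possibly to include equality.

**Proposition 2.** *If $(k-1)\beta<\delta$, there are $\epsilon,C>0$ such that, under the holding rule and for large $N$, $\mathbb P(Z>\epsilon N)\le C\,\theta(0)$.*

*Proof.* Let $Q(t)$ count the infections begun by time $t$, including the initial ones. Stop when $Q$ first exceeds $\epsilon N$ or the epidemic ends, and let $Q_*$ be the final count.

Before this time, at least $(1-\epsilon)N$ agents have weight one. By Lemma 1, a given link points to $j$ with conditional probability at most $w_j/((1-\epsilon)N-k)$.

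Suppose that $j$'s current infection has lasted for time $x$. Then $w_j\le e^{-\beta x}$ for the at most $kN$ links opened at time zero. There are at most $k\epsilon N$ other current links. So $j$ contributes at most
$$
\frac{k\beta\,(e^{-\beta x}+\epsilon)}{1-\epsilon-k/N}
$$
to the total infection intensity. Integrating over each infectious period gives $\mathbb EQ_*\le I(0)+\kappa\,\mathbb EQ_*$, where
$$
\kappa=\frac{k\beta}{1-\epsilon-k/N}\Big(\frac1{\beta+\delta}+\frac\epsilon\delta\Big).
$$
Since $k\beta<\beta+\delta$, we can choose $\epsilon$ so that $\kappa$ is at most a constant below one for large $N$. Markov's inequality completes the proof. ∎

## V. Epidemics with Strategic Agents

We now show that self-interested agents can choose the holding rule in equilibrium. Throughout this section, $k\ge2$ and $(k-1)\beta>\delta$. Put
$$
h_-=\beta-\frac{\delta}{k-1}>0,\qquad h_+=\beta-\frac\delta k .
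$$

### A. Stationary distribution

**Proposition 3.** *There is a stationary process $X$ that satisfies condition 2 of Definition 1 for the holding rule. Its hazard $h$ is nonincreasing and satisfies $h_-\le h\le h_+$. Its prevalence satisfies*
$$
1-\frac{\delta}{(k-1)\beta}\le\theta\le1-\frac{\delta}{k\beta}.
$$

*Proof.* Let $\mathcal K$ be the set of probability measures on $[h_-,\infty)$ with mean at most $\beta$. It is nonempty, convex and weakly compact. For $\mu\in\mathcal K$, put $g_\mu(t)=\int e^{-xt}\mu(dx)$.

Holding $k$ links against $g_\mu$ produces spells with survival function
$$
g_\mu(t)^k=\int e^{-xt}\nu(dx),
$$
where the $k$-fold convolution $\nu=\mu^{*k}$ is supported on $[kh_-,\infty)$. Let $X_\mu$ be the stationary process that alternates between such spells and infections of rate-$\delta$ exponential length. Let $\tilde g$ be the function $g$ associated with $X_\mu$. We show that $\tilde g=g_{\tilde\mu}$ for some $\tilde\mu\in\mathcal K$ that depends continuously on $\mu$.

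*Finite support.* Suppose that $\nu$ has masses $\nu_i$ at finitely many points $x_i$. Then $X_\mu$ is the indicator of state $0$ in a chain with rate $\delta\nu_i$ from $0$ to $i$ and rate $x_i$ from $i$ to $0$. This chain is reversible, with stationary weights $\theta$ and $\theta\delta\nu_i/x_i$.

By the Feynman–Kac formula, $\tilde g(t)=\langle1,e^{-tL}1\rangle$ for a self-adjoint operator $L$, where
$$
\langle\phi,L\phi\rangle=\theta\Big[\beta\phi_0^2+\delta\sum_i\nu_i(\phi_i-\phi_0)^2\Big],\qquad
\langle\phi,\phi\rangle=\theta\Big[\phi_0^2+\delta\sum_i\frac{\nu_i\phi_i^2}{x_i}\Big].
$$
We have $h_-/x_i\le1/k$ and
$$
(\phi_i-\phi_0)^2-\frac{\phi_i^2}{k}\ge-\frac{\phi_0^2}{k-1}.
$$
It follows that $\langle\phi,L\phi\rangle\ge h_-\langle\phi,\phi\rangle$. The spectral measure $\tilde\mu$ of the constant function $1$ is therefore supported on $[h_-,\infty)$. Its mean is $\langle1,L1\rangle=\beta\theta\le\beta$. Hence $\tilde\mu\in\mathcal K$.

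*General support.* Let $G(y)=\int(y+x)^{-1}\nu(dx)$, so that $\theta=1/(1+\delta G(0))$. Define
$$
J(t)=\mathbb E\big[e^{-\beta\int_0^tX_\mu\,dx}\,\big|\,X_\mu(0)=1\big].
$$
Stationarity gives $\tilde g'=-\beta\theta J$. Conditioning on the first infectious period and the following spell gives
$$
\int_0^\infty e^{-yt}J(t)\,dt=\frac{1+\delta G(y)}{y+\beta+\delta yG(y)}\qquad(y>0).
$$
So the Laplace transform of $\tilde g$ depends continuously on $\mu$ at every $y>0$. Finitely supported measures are dense in $\mathcal K$. Compactness and uniqueness of Laplace transforms now show that $\mu\mapsto\tilde\mu$ is a well-defined continuous map of $\mathcal K$ into itself.

*Fixed point.* By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. Let $\mu$ be one, and take $X=X_\mu$.

Then $h(t)$ is the mean of the probability measure proportional to $e^{-xt}\mu(dx)$. It is therefore nonincreasing and at least $h_-$. Also $h(0)=\beta\theta$. The mean length of a spell satisfies
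$$
\frac{1-\theta}{\delta\theta}=\int_0^\infty g(t)^k\,dt\ge\frac1{k\beta\theta}.
$$
This gives $\beta\theta\le h_+$, and all the claimed bounds follow. ∎

In this state an older link is never more dangerous than a younger one. It remains to check that $k$ is the right number of links at every moment of a spell.

### B. Conjectural equilibrium

**Theorem 4.** *Let $k\ge2$, $(k-1)\beta>\delta$ and $u(k)>0$. Suppose that*
$$
\frac{u(k+1)-u(k)}{u(k)}\le\frac{h_-}{\rho+k\beta},\qquad
\frac{u(k)-u(k-1)}{u(k)}\ge\frac{h_+}{\rho+k\beta}\cdot\frac{\rho+kh_+}{\rho+kh_-}. \tag{10}
$$
*Then holding $k$ links, together with the process of Proposition 3, is an endemic stationary conjectural equilibrium. Deviations may vary the number of links and replace them on any timetable.*

*Proof.* Define
$$
F(t)=\int_0^\infty e^{-\rho x}\Big(\frac{g(t+x)}{g(t)}\Big)^kdx,\qquad v(t)=\frac{u(k)F(t)}{1+\delta F(0)},\qquad U_I=\frac{\delta v(0)}\rho .
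$$
By Proposition 3, $F$ is nondecreasing and
$$
\frac1{\rho+kh_+}\le F\le\frac1{\rho+kh_-}.
$$
Since $F'=(\rho+kh)F-1$, we have
$$
v'=(\rho+kh)v-u(k)+\rho U_I. \tag{11}
$$
Using $\delta+kh_+=k\beta$, the bounds on $F$ and $h$ give
$$
\frac{h_-\,u(k)}{\rho+k\beta}\le h(t)v(t)\le\frac{h_+\,u(k)}{\rho+k\beta}\cdot\frac{\rho+kh_+}{\rho+kh_-}.
$$
By (10) and concavity, every integer $a\ge0$ therefore satisfies
$$
u(a)-a\,h(t)v(t)\le u(k)-k\,h(t)v(t). \tag{12}
$$

Consider any timetable. Let $a(t)$ be its number of links at time $t$ into the spell, and let $P(t)$ be the probability that the spell lasts beyond $t$. Every current link has age at most $t$, so $-P'/P\ge a(t)h(t)$. By (11) and (12),
$$
\frac{d}{dt}\big[e^{-\rho t}P(t)v(t)\big]\le-e^{-\rho t}P(t)\big[u(a(t))-\rho U_I\big].
$$
The value of this spell, followed by a terminal payment $U_I$ upon infection, is thus
$$
U_I+\int_0^\infty e^{-\rho t}P(t)\big[u(a(t))-\rho U_I\big]\,dt\le U_I+v(0).
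$$
Equality holds for the holding rule.

Moreover, $U_I=\frac{\delta}{\rho+\delta}(U_I+v(0))$, which is the value of waiting for a cure and then receiving $U_I+v(0)$. We can therefore iterate over successive spells. Each cycle discounts by an expected factor of at most $\delta/(\rho+\delta)<1$, and $u$ is bounded above. No strategy earns more than $U_I+v(0)$, and holding earns exactly this amount. ∎

For example, take $\beta=\delta=\rho=1$ and $u(a)=a(9-a)/2$ on $[0,5]$, with any concave extension. For $k=3$, the conditions (10) read $1/9\le1/8$ and $2/9\ge1/5$. A myopic agent would take at least four links, but in this equilibrium agents hold three. The continuum prevalence lies between $1/2$ and $2/3$. Yet $N$ agents following the same strategy from positive prevalence eliminate the epidemic in time of order $N^8$.

Such examples are typical at high spreading rates.

**Corollary 1.** *Fix $u,\beta,\rho$ such that $u(a)/(\rho+a\beta)$ has a unique maximizer $k\ge2$ among the nonnegative integers. For all sufficiently small $\delta>0$, holding $k$ links is an endemic stationary conjectural equilibrium. If $N$ non-immunized agents follow it from a fixed positive prevalence, the extinction time is of order $N^{k^2-1}$ in probability.*

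*Proof.* Unique maximality gives $u(k)>0$ and
$$
\frac{u(k+1)-u(k)}{u(k)}<\frac{\beta}{\rho+k\beta}<\frac{u(k)-u(k-1)}{u(k)} .
$$
Both right-hand sides in (10) tend to $\beta/(\rho+k\beta)$ as $\delta\to0$. Apply Theorems 3 and 4. ∎

## VI. Conclusions

The persistence result of [1] does not extend to exponential survival in finite populations once agents can keep their links. For $k\ge2$ links, $(k-1)\beta>\delta$ and positive initial prevalence, survival for time $N^{k^2-1-o(1)}$ is guaranteed under every $k$-rule. That exponent cannot be raised, because holding attains it, and holding is a continuum equilibrium under (10). Extinction starts from a group of only $k+1$ agents, which has no mass in the continuum model.

Several questions remain open. We have not shown that the stationary equilibrium is unique or that the continuum dynamics converge to it. Utilities outside (10) may require mixed or time-varying numbers of links. At $(k-1)\beta=\delta$, and for large initial outbreaks below that threshold, we have only the polynomial upper bound of Theorem 1.

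## References

[1] J. Xu, "Stochastic epidemic networks with strategic link formation," arXiv:1607.05699, 2016.

[2] H. Andersson and B. Djehiche, "A threshold limit theorem for the stochastic logistic epidemic," *J. Appl. Probab.*, vol. 35, 1998.

[3] S. Lalley and W. Su, "Contact processes on random regular graphs," *Ann. Appl. Probab.*, vol. 27, 2017.

[4] J.-C. Mourrat and D. Valesin, "Phase transition of the contact process on random regular graphs," *Electron. J. Probab.*, vol. 21, 2016.

[5] T. Gross, C. J. D. D'Lima, and B. Blasius, "Epidemic dynamics on an adaptive network," *Phys. Rev. Lett.*, vol. 96, 2006.

[6] M. Ogura and V. M. Preciado, "Epidemic processes over adaptive state-dependent networks," arXiv:1602.08456, 2016.

[7] J. Hindes, I. B. Schwartz, and L. B. Shaw, "Enhancement of large fluctuations to extinction in adaptive networks," arXiv:1708.03193, 2017.

[8] S. Chatterjee, D. Sivakoff, and M. Wascher, "The effect of avoiding known infected neighbors on the persistence of a recurring infection process," arXiv:1811.00627, 2018.

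[9] J. Fernley, P. Mörters, and M. Ortgiese, "The contact process on a graph adapting to the infection," arXiv:2312.06251, 2023.

[10] L. Blume, D. Easley, J. Kleinberg, R. Kleinberg, and É. Tardos, "Network formation in the presence of contagious risk," in *Proc. ACM Conference on Electronic Commerce*, 2011.

[11] B. Skyrms and R. Pemantle, "A dynamic model of social network formation," *Proc. Natl. Acad. Sci. USA*, vol. 97, 2000.

[12] H. Robbins, "Some aspects of the sequential design of experiments," *Bull. Amer. Math. Soc.*, vol. 58, 1952.

[13] J. Keilson, *Markov Chain Models: Rarity and Exponentiality*. Springer, 1979.

[14] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
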